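\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{definition}{\textbf{Definition}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}

\def\A{\mathcal{A}}
\def\eps{\varepsilon}

\begin{document}
\title{A Short Convergence Proof for Alternating Preconditioned Gradient Descent in Over-parameterized Noisy Matrix Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a rank-$r_\star$ matrix $X_\star$ from noisy linear measurements by a factorization $LR^\top$ of width $r\ge r_\star$. The main theorem of Liu, Han, Tang, Tang and Wang states that alternating preconditioned gradient descent (APGD) reaches a near-optimal error at a linear rate, without damping. Their argument uses weighted norms, a symmetric lifting, imported angle estimates and a four-way case analysis, and its gradient dominance lemma is false as stated. We give a short proof that uses none of these. Up to a small perturbation, one iteration multiplies the error by one contraction on the right and another on the left. This shrinks three of the four blocks of the error, and the identity $X_\star=X_\star X_\star^\dagger X_\star$ shows that the fourth is quadratically small. The argument is deterministic and gives the rate $1-0.7\eta$ for every step size $\eta\in(0,1]$ and every noise vector. The theorem of Liu et al., with necessary corrections to its noise scaling and sample size hypothesis, is a special case.
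\end{abstract}

\section{Introduction}

In low-rank matrix sensing, an unknown matrix $X_\star\in\mathbb{R}^{n_1\times n_2}$ of rank $r_\star\ge1$ is observed through
\begin{equation}
y_i=\langle A_i,X_\star\rangle+s_i,\quad i=1,\dots,m,
\end{equation}
or $y=\A(X_\star)+s$ for short. Given an estimate $r\ge r_\star$ of the rank, one fits $L\in\mathbb{R}^{n_1\times r}$ and $R\in\mathbb{R}^{n_2\times r}$ by minimizing
\begin{equation}
f(L,R)=\tfrac12\|\A(LR^\top)-y\|_2^2 .
\end{equation}
Gradient descent on $f$ is slow in two situations.
\begin{itemize}
\item \textbf{Over-parameterization} For $r>r_\star$, the factors can approach rank deficiency and the rate can become sublinear \cite{zhuo}.
\item \textbf{Poor conditioning} The iteration count grows with the condition number of $X_\star$ \cite{tong}.
\end{itemize}

\subsection{Alternating preconditioning restores a linear rate}

Liu et al.\ \cite{liu} address both problems with APGD (Algorithm~\ref{alg}). Their main result \cite[Theorem 2]{liu} asserts linear convergence to a near-optimal error. Their proof seeks to show that each of the two updates contracts the loss by itself. It passes through norms weighted by $L^\top L$ and $R^\top R$, a lifting to a symmetric problem, and lemmas from \cite{zhang21,tong,stoger}. However, a single update need not make any progress (Section~\ref{sec:one}). We therefore ask: \textbf{Can the error be followed directly through a whole iteration, using only elementary linear algebra?}

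\begin{algorithm}[h]
\caption{APGD for noisy matrix sensing \cite{liu}}
\label{alg}
\textbf{Input:} $\A$, $y$, step size $\eta$, width $r$.\\
\textbf{Initialization:} Take a rank-$r$ truncated SVD $U_0S_0V_0^\top$ of $\A^*(y)$, and put $L_0=U_0S_0^{1/2}$, $R_0=V_0S_0^{1/2}$.
\begin{algorithmic}[1]
\FOR{$t=0,1,2,\dots$}
\STATE $L_{t+1}=L_t-\eta\nabla_Lf(L_t,R_t)(R_t^\top R_t)^\dagger$
\STATE $R_{t+1}=R_t-\eta\nabla_Rf(L_{t+1},R_t)(L_{t+1}^\top L_{t+1})^\dagger$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Two projections suffice}

The answer is yes. On the product $LR^\top$, the two preconditioners act as orthogonal projections, one on each side. The singular values of the factors, which cause the difficulty when $r>r_\star$, never enter the analysis.

\begin{theorem}(Informal)
If $\A$ is close enough to an isometry on matrices of rank at most $r+r_\star$, then for every noise vector $s$ and every $0<\eta\le1$, the errors $e_t=\|L_tR_t^\top-X_\star\|_F$ of APGD satisfy
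$$
e_t\lesssim\max\left\{(1-0.7\eta)^te_0,\ \sqrt r\,\|\A^*(s)\|\right\}.
$$
\end{theorem}

\begin{table}[h]
\caption{The two guarantees for APGD. Here $\delta$ is the RIP constant, and $\tau\le1$ is defined in Theorem~\ref{thm:main}.}
\label{tab}
\centering
\begin{tabular}{ccc}
\hline
 & \cite[Theorem 2]{liu} & Theorem~\ref{thm:det}\\ \hline
step size & $\le 1/(1+\delta)$ & $\le1$\\
rate & $1-\frac23\tau\eta(1-\eta(1+\delta))$ & $1-0.7\eta$\\
RIP rank & $2r+1$ & $r+r_\star$\\
noise level & restricted & arbitrary\\ \hline
\end{tabular}
\end{table}

This paper makes two contributions.
\begin{itemize}
\item We prove the main theorem of \cite{liu} from one scalar recursion. The only outside inputs are two standard facts about Gaussian matrices, neither of which concerns the algorithm.
\item The same proof yields a faster rate under weaker assumptions, as listed in Table~\ref{tab}.
\end{itemize}

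\section{Related work}

\textbf{Preconditioning}
Alternating scaled steps were used by Tanner and Wei \cite{tanner} for matrix completion and by Jia et al.\ \cite{jia23} for matrix factorization. Tong et al.\ \cite{tong} analyzed simultaneous scaled steps for $r=r_\star$. The closest work to this paper is \cite{liu}, and we know of no other proof of its main theorem. APGD has since been extended to tensors \cite{liu25}.

\textbf{Over-parameterization}
Zhang et al.\ \cite{zhang21} obtained a linear rate for positive semidefinite targets by damping the preconditioner. Jia et al.\ \cite{jia24} studied an approximate Gauss--Newton method. Luo and Zhang \cite{luo} proved that Riemannian methods converge at least linearly to the statistical error when the rank is overestimated.

\textbf{Projection arguments}
Our proof adapts two known ideas. Oseledets, Rakhuba and Uschmajew \cite{oru} describe alternating least squares by commuting row and column projections, and linearize it at a fixed point of full rank. Wei, Cai, Chan and Leung \cite{wei} analyze Riemannian gradient descent using the fact that the error normal to the tangent space is quadratically small. Luo and Zhang \cite{luo} use a bound of this kind for overestimated ranks. Identity \eqref{eq:corner} is a version of that fact in which the two projections belong to consecutive half-steps. Our initialization bound is also standard, and its noiseless form is used in \cite{wei}. What we add is the combination of these ideas into a non-asymptotic recursion for APGD, valid whatever the ranks of the factors.

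\section{Main results}

\subsection{Preliminaries}

\textbf{Notations}
We write $\|\cdot\|$ for the spectral norm and $\dagger$ for the Moore--Penrose inverse. Let
\begin{gather*}
n=\max\{n_1,n_2\},\quad k=r+r_\star,\quad \eps=\sqrt k\,\|\A^*(s)\|,\\
\sigma=\sigma_{r_\star}(X_\star),\quad \kappa=\|X_\star\|/\sigma .
\end{gather*}
The errors before and after the update of $L$ are
$$
E_t=L_tR_t^\top-X_\star,\qquad E_t'=L_{t+1}R_t^\top-X_\star,
$$
and their Frobenius norms are $e_t$ and $e_t'$.

\begin{definition}(Restricted Isometry Property)
The operator $\A$ has the rank-$j$ RIP with constant $\delta\in[0,1)$ if
$$
\left|\,\|\A(M)\|_2^2-\|M\|_F^2\,\right|\le\delta\|M\|_F^2
$$
whenever $\operatorname{rank}M\le j$.
\end{definition}

In the \emph{Gaussian model}, the entries of all the $A_i$ are independent $\mathcal N(0,1/m)$ variables and $s=\xi/\sqrt m$. The vector $\xi$ is independent of $\A$, and its entries have variance proxy $\nu^2$, that is, $\mathbb Ee^{\lambda\xi_i}\le e^{\lambda^2\nu^2/2}$ for all real $\lambda$.

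\subsection{Main theorem for noisy matrix sensing}

The following is \cite[Theorem 2]{liu}, read as explained in Remark~\ref{rem}. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
There are absolute constants $C,C_e$ with the following property. In the Gaussian model, let
$$
0<\rho\le\frac12,\qquad 0<\delta\le\frac{\rho}{8\kappa\sqrt{r+r_\star}},\qquad 0<\eta\le\frac1{1+\delta}.
$$
(i) Outside an event of probability at most $3/n$, which does not depend on $\rho,\delta,\eta$, the rank-$(2r+1)$ RIP with constant $\delta$ implies that Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
e_t^2\le\max\left\{C_\delta Q_f^{2t}e_0^2,\ C_3\mathcal E_{opt}\right\}\quad\text{for all }t\ge0,
\end{equation}
where
\begin{gather*}
Q_f=1-\tau\left(\eta-\frac\eta3\bigl(1+2\eta(1+\delta)\bigr)\right),\\
\tau=\left(\sqrt{\frac{1-3\rho^2}{1-\rho^2}}-\sqrt{r+r_\star}\,\delta\right)^2,\\
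C_\delta=\frac{1+\delta}{1-\delta},\quad C_3=\frac1\tau+7,\quad \mathcal E_{opt}=C_e\frac{\nu^2rn\log n}{m}.
\end{gather*}
(ii) If $m\ge Crn/\delta^2$, then this RIP and \eqref{eq:main} both hold with probability at least $1-3/n$.
\end{theorem}

\begin{remark}\label{rem}
\textbf{Comparison with the statement in \cite{liu}}
The conclusion \eqref{eq:main} and the bounds on $\rho,\delta,\eta$ are those of \cite{liu}. The probability $1-3n^{-c_1}-2e^{-c_2m\delta}$ stated there follows with $c_1=1$. Three details of the printed text cannot be taken literally.

First, its initialization uses the undefined expression $\A^*\A(y)$. We read this as $\A^*(y)$.

Second, it assigns the proxy $\nu^2$ to $s_i$ rather than to $\sqrt m\,s_i$. But if $s\sim\mathcal N(0,\nu^2I)$, the Kullback--Leibler divergence between the data for two targets $X,X'$ is $\|X-X'\|_F^2/(2\nu^2)$ for every $m$. No estimator then has an error that vanishes as $m\to\infty$, as $\mathcal E_{opt}$ does. Under that convention, Theorem~\ref{thm:main} holds with $m\nu^2$ in place of $\nu^2$.

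Third, its sample size condition is $m\gtrsim\nu^2rn\log n/(\sigma\rho^2\delta^2)$, with $\delta$ the rank-$(2r+1)$ RIP constant. This inequality is vacuous for $\nu=0$, so it cannot itself supply the RIP. The RIP must either be assumed, as in (i), or be obtained from $m\gtrsim rn/\delta^2$, as in (ii) and in the proof of \cite[Lemma 4]{liu}. We cover both readings, and neither needs the printed inequality.
\end{remark}

\subsection{Extension to general operators and noise}

We deduce Theorem~\ref{thm:main} from a stronger deterministic statement, proved in Appendix~\ref{app:det}.

\begin{theorem}\label{thm:det}
Suppose that $\A$ has the rank-$k$ RIP with constant $\delta\le\sigma/(22\|X_\star\|_F)$, and let $0<\eta\le1$. Then, for every $s\in\mathbb R^m$ and $t\ge0$, Algorithm~\ref{alg} satisfies
$$
e_t\le\max\left\{(1-0.7\eta)^te_0,\ 26\,\eps\right\}.
$$
\end{theorem}

\textbf{Recovery error}
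The noise enters only through $\|\A^*(s)\|$. It may depend on $\A$, and it may be large compared with $\sigma$.

\textbf{Initialization}
The proof uses only $\delta\le1/22$ and $e_0\le\max\{\sigma/10,22\eps\}$. Under these two conditions, any starting factors are allowed, even unbalanced or rank-deficient ones.

\textbf{Step size}
The rate improves with $\eta$ and equals $0.3$ at $\eta=1$. By comparison, $Q_f=1$ at $\eta=1/(1+\delta)$.

\section{Key idea and proof sketch}

\subsection{Why one update is not enough}\label{sec:one}

For noiseless data, \cite[Lemma 3]{liu} claims that
$$
\|\nabla_Lf(L_t,R_t)(R_t^\top R_t)^{\dagger/2}\|_F^2\ge\tau f(L_t,R_t)
$$
whenever the RIP holds and $e_0\le\rho\sigma$. For a counterexample, let $\A$ be an isometry and let $u_1,u_2,u_3$ be orthonormal. Put
$$
X_\star=u_1u_1^\top,\qquad R_0=[\,u_1\cos\theta+u_2\sin\theta,\ u_3\,],
$$
and $L_0=X_\star R_0$. Then $\nabla_Lf(L_0,R_0)=E_0R_0=0$, while $e_0=|\sin\theta|$ can be positive and arbitrarily small. Here only the update of $R$ can reduce the error. We therefore treat the two updates together.

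\subsection{How alternating helps: only one block survives}\label{sec:blocks}

Fix $t$. Let $P$ and $Q$ be the orthogonal projections onto the column spaces of $R_t$ and $L_{t+1}$, and put $P_\perp=I-P$ and $Q_\perp=I-Q$. If $\A$ is an isometry and $s=0$, one iteration is exactly
$$
E_{t+1}=(I-\eta Q)E_t(I-\eta P).
$$
This map multiplies the mutually orthogonal blocks
\begin{equation}\label{eq:blocks}
QE_tP,\quad QE_tP_\perp,\quad Q_\perp E_tP,\quad Q_\perp E_tP_\perp
\end{equation}
by $(1-\eta)^2$, $1-\eta$, $1-\eta$ and $1$, respectively. Only the last block is not contracted.

Now, for any $\A$ and $s$, we have $R_t^\top P_\perp=0$ and $Q_\perp L_{t+1}=0$. Hence $E_tP_\perp=-X_\star P_\perp$ and $Q_\perp E_t'=-Q_\perp X_\star$, and so
\begin{equation}\label{eq:corner}
\begin{aligned}
Q_\perp E_tP_\perp&=-(Q_\perp X_\star)X_\star^\dagger(X_\star P_\perp)\\
&=-(Q_\perp E_t')X_\star^\dagger(E_tP_\perp).
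\end{aligned}
\end{equation}
Since $\|X_\star^\dagger\|=1/\sigma$, the last block has Frobenius norm at most $e_te_t'/\sigma$. Only the target is inverted here, which is why $r>r_\star$ causes no difficulty.

\subsection{Proof outline}

In both lemmas below, $\A$ has the rank-$k$ RIP with constant $\delta$, and $0<\eta\le1$. The first adds the effects of $\A$ and $s$ to the computation above.

\begin{lemma}(One iteration)\label{lem:step}
We have $e_t'\le(1+\delta)e_t+\eps$ and
$$
e_{t+1}\le(1-\eta)e_t+\eta\left(\frac{e_te_t'}{\sigma}+\delta(e_t+e_t')+2\eps\right).
$$
\end{lemma}
\begin{IEEEproof}
This is shown in Appendix~\ref{app:step}.
\end{IEEEproof}

\begin{lemma}(Initialization and stability)\label{lem:init}
We have $e_0\le2\delta\|X_\star\|_F+2\eps$ and, for all $t$,
$$
(1-\delta)e_t^2-2\eps e_t\le(1+\delta)e_0^2+2\eps e_0 .
$$
\end{lemma}
\begin{IEEEproof}
This is shown in Appendix~\ref{app:init}.
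\end{IEEEproof}

If $\eps$ is small compared with $\sigma$, then so is $e_0$, and Lemma~\ref{lem:step} gives Theorem~\ref{thm:det} by induction. Otherwise $e_0$ is already $O(\eps)$, and Lemma~\ref{lem:init} keeps every $e_t$ at that level.

\section{Conclusion}

The linear convergence of APGD follows from a decomposition of the error into four blocks: the two updates contract three of them, and the fourth is of second order. This proves the matrix sensing theorem of \cite{liu} with a better rate and no restriction on the noise level. The separate result for general losses \cite[Theorem 3]{liu} and convergence from a random start are not treated here.

\appendix

\subsection{Preliminaries}

Define
$$
W(E)=E-\A^*\A(E)+\A^*(s).
$$
The gradient of $\frac12\|\A(X)-y\|_2^2$ at $X=X_\star+E$ is $G=E-W(E)$. For $X=LR^\top$, we have $\nabla_Lf=GR$ and $\nabla_Rf=G^\top L$.

If every matrix in $\operatorname{span}\{E,Z\}$ has rank at most $k$, then
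\begin{equation}\label{eq:W}
|\langle W(E),Z\rangle|\le(\delta\|E\|_F+\eps)\|Z\|_F .
\end{equation}
Indeed, by the RIP, the symmetric bilinear form $\langle U,V\rangle-\langle\A(U),\A(V)\rangle$ has eigenvalues in $[-\delta,\delta]$ on this span, which gives the first term. The nuclear norm of $Z$ is at most $\sqrt k\|Z\|_F$, which gives the second:
\begin{equation}\label{eq:noise}
|\langle\A^*(s),Z\rangle|\le\eps\|Z\|_F\quad\text{if }\operatorname{rank}Z\le k .
\end{equation}

\subsection{Proof of Lemma \ref{lem:step}}\label{app:step}

\begin{IEEEproof}
Let $P,Q$ be as in Section~\ref{sec:blocks}. For any matrix $M$, the projection onto its column space is $M(M^\top M)^\dagger M^\top$. Thus the two updates subtract $\eta GP$ and then $\eta QG$ from the product of the factors, where $G$ is the current gradient. In terms of the errors,
\begin{equation}\label{eq:updates}
\begin{aligned}
E_t'&=E_t(I-\eta P)+\eta Z,& Z&=W(E_t)P,\\
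E_{t+1}&=(I-\eta Q)E_t'+\eta Z',& Z'&=QW(E_t').
\end{aligned}
\end{equation}

The rows of $E_t$ and $Z$ lie in the sum of the range of $P$ and the row space of $X_\star$. This sum has dimension at most $k$, so \eqref{eq:W} applies to $\|Z\|_F^2=\langle W(E_t),Z\rangle$. The same reasoning applies to the columns of $E_t'$ and $Z'$. Therefore
$$
\|Z\|_F\le\delta e_t+\eps,\qquad\|Z'\|_F\le\delta e_t'+\eps .
$$
Since $I-\eta P$ and $I-\eta Q$ have norm at most one, \eqref{eq:updates} gives $e_t'\le(1+\delta)e_t+\eps$ and
$$
e_{t+1}\le\|(I-\eta Q)E_t(I-\eta P)\|_F+\eta\bigl(\delta(e_t+e_t')+2\eps\bigr).
$$

In $(I-\eta Q)E_t(I-\eta P)-\eta Q_\perp E_tP_\perp$, each of the orthogonal blocks \eqref{eq:blocks} has a coefficient in $[0,1-\eta]$. This matrix therefore has Frobenius norm at most $(1-\eta)e_t$. By \eqref{eq:corner},
$$
\|(I-\eta Q)E_t(I-\eta P)\|_F\le(1-\eta)e_t+\eta\,e_te_t'/\sigma ,
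$$
and the lemma follows.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:init}}\label{app:init}

\begin{IEEEproof}
We have $\A^*(y)=X_\star+W(-X_\star)$. The best rank-$r$ approximation $L_0R_0^\top$ is at least as close to this matrix as $X_\star$ is, so $\|E_0-W(-X_\star)\|_F\le\|W(-X_\star)\|_F$. Every combination of $X_\star$ and $L_0R_0^\top$ has rank at most $k$. Squaring and using \eqref{eq:W}, we get
$$
e_0^2\le2\langle W(-X_\star),E_0\rangle\le2(\delta\|X_\star\|_F+\eps)e_0 .
$$

Next, each update subtracts $\eta D$ from the product, where $D=GP$ or $D=QG$. In both cases $\operatorname{rank}D\le r$ and $\langle G,D\rangle=\|D\|_F^2$. The loss changes by
$$
-\eta\|D\|_F^2+\tfrac12\eta^2\|\A(D)\|_2^2\le0,
$$
because $\eta(1+\delta)\le2$. Hence $\|\A(E_t)-s\|_2^2\le\|\A(E_0)-s\|_2^2$. Expanding both sides, cancelling $\|s\|_2^2$, and applying the RIP and \eqref{eq:noise} gives the second claim.
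\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:det}}\label{app:det}

\begin{IEEEproof}
Since $\sigma\le\|X_\star\|_F$, we have $\delta\le1/22$. By Lemma~\ref{lem:init},
$$
e_0\le\frac{10}{11}\cdot\frac{\sigma}{10}+\frac1{11}\cdot22\eps\le\max\left\{\frac\sigma{10},\,22\eps\right\}.
$$

\textbf{Case (a): $22\eps\le\sigma/10$.}
Put $b_t=\max\{(1-0.7\eta)^te_0,22\eps\}$, so that $22\eps\le b_t\le\sigma/10$ and $e_0\le b_0$. If $e_t\le b_t$, then Lemma~\ref{lem:step} gives $e_t'\le\frac{12}{11}b_t$ and
\begin{align*}
e_{t+1}&\le(1-\eta)b_t+\eta\left(\frac{12}{110}+\frac{23}{242}+\frac1{11}\right)b_t\\
&\le(1-0.7\eta)b_t\le b_{t+1}.
\end{align*}
By induction, $e_t\le b_t$ for all $t$.

\textbf{Case (b): $22\eps>\sigma/10$.}
Now $e_0\le22\eps$, so Lemma~\ref{lem:init} gives $e_t(\frac{21}{22}e_t-2\eps)\le550\eps^2$. If $e_t>26\eps$, the left side would exceed $26\cdot22\eps^2=572\eps^2$. Hence $e_t\le26\eps$.
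\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We use two standard facts.
\begin{itemize}
\item[(F1)] An $n_1\times n_2$ matrix with independent $\mathcal N(0,1)$ entries has spectral norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$ \cite[Theorem II.13]{ds}.
\item[(F2)] There is an absolute constant $C$ such that, for $0<\delta<1$ and $m\ge Crn/\delta^2$, the Gaussian operator $\A$ has the rank-$(2r+1)$ RIP with constant $\delta$ with probability at least $1-e^{-n}$. See \cite[Theorem 2.3]{cp}. This explicit form follows from the deviation inequality of \cite{lmpv}, since the unit matrices of rank at most $j$ have Gaussian width at most $2\sqrt{jn}$.
\end{itemize}

\begin{IEEEproof}
We first bound $\eps$. We may assume $\nu>0$, since otherwise $s=0$. For an independent $g\sim\mathcal N(0,1)$,
$$
\mathbb Ee^{\xi_i^2/(4\nu^2)}=\mathbb Ee^{g\xi_i/(\sqrt2\nu)}\le\mathbb Ee^{g^2/4}=\sqrt2 .
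$$
As $\|s\|_2^2$ is the average of the $\xi_i^2$, convexity gives $\mathbb Ee^{\|s\|_2^2/(4\nu^2)}\le\sqrt2$. By Markov's inequality, $\|s\|_2^2\le4\nu^2\log n$ except with probability $\sqrt2/n$. Given $s$, the entries of $\A^*(s)=\sum_is_iA_i$ are independent $\mathcal N(0,\|s\|_2^2/m)$ variables. So (F1) yields
\begin{equation}\label{eq:eps}
\eps^2\le2r\cdot\frac{9n\|s\|_2^2}{m}\le\frac{72\,\nu^2rn\log n}{m}
\end{equation}
except with probability $\sqrt2/n+e^{-n/2}$.

Now assume \eqref{eq:eps} and the RIP. Since $2r_\star\le k\le2r$ and $\|X_\star\|_F\le\sqrt{r_\star}\,\kappa\sigma$, the rank-$k$ RIP holds with
$$
\delta\|X_\star\|_F\le\frac{\sigma}{16\sqrt2}<\frac\sigma{22}.
$$
Thus Theorem~\ref{thm:det} applies.

It remains to compare constants. In the definition of $\tau$, the first term lies in $[1/\sqrt3,1]$ and the subtracted term lies in $[0,1/16]$, so $0<\tau\le1$. Therefore $C_3\ge8$ and
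$$
Q_f\ge1-\tfrac23\eta\ge1-0.7\eta>0.
$$
With $C_e=78^2$, \eqref{eq:eps} gives $(26\eps)^2\le8\mathcal E_{opt}$. Since $C_\delta\ge1$, we obtain \eqref{eq:main}.

Finally, $\sqrt2/n+e^{-n/2}+e^{-n}\le3/n$. This proves (i) and, together with (F2), also (ii).
\end{IEEEproof}

\end{document}
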